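# The Cost of Uniform and Strategic Stability in Team Influence Diagrams

Claude

*Autonomous unpublished manuscript*

Uniform Strategy Improvement revises one decision of a team at a time until the strategy set is uniformly stable. This guarantees strategic stability: no strategically irrelevant set of decisions can gain by a joint change. We study how far the method can be accelerated. Let utilities lie in $[0,1]$ and let each decision observe at most $k$ distinctions. For fixed $k$, any method that learns about the diagram by evaluating pure-strategy sets needs $\varepsilon^{-(k+1)}$ evaluations in the worst case, up to logarithmic factors, to find a pure-strategy set that is uniformly stable within $\varepsilon$. A variation of the method attains this exponent when no deterministic uncertainty is observed. We also show that it is NP-hard to tell an optimal strategy set from one that a strategically irrelevant set can improve by nearly the whole range of utility. Nevertheless, if strategies may be mixed, strategic stability within $\varepsilon$ can be reached in every diagram with a number of single-decision updates that is linear in $1/\varepsilon$ and polynomial in the size of the diagram. This takes polynomial time whenever probabilistic inference does.

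*Key words:* team decision analysis; influence diagram; uniform strategy improvement; strategic irrelevance; local search; lower bound; logarithmic barrier

## 1. Introduction

An influence diagram (Howard and Matheson 1984/2005) can represent a team whose members have the same beliefs and preferences but different observations. Optimizing such a team is NP-hard even with two members (Tsitsiklis and Athans 1985), so practical methods revise one decision at a time. Single Policy Updating (Lauritzen and Nilsson 2001) stops when no single decision can do better. If utilities lie in $[0,1]$ and gains below $\varepsilon$ are ignored, it makes at most $1/\varepsilon$ updates.

Detwarasiti and Shachter (2005) showed that single-decision updates can deliver much more. Their Uniform Strategy Improvement (USI) optimizes each decision as if the decisions to which it is strategically irrelevant were made uniformly at random. A strategy set at which USI stops is *uniformly stable*. It is then also *strategically stable*, that is, jointly optimal on each of a possibly exponential family of sets of decisions. They conclude by pointing to better solution orderings and more efficient refinements of USI.

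We ask what such refinements can achieve. The difficulty is that a USI update may concern an observation that the team currently never makes. Such an update leaves the expected utility unchanged, and the bound of $1/\varepsilon$ is lost.

**Example 1.** A firm has two plants. Each plant manager decides whether to call a drill. Each plant's crew then picks one of two radio channels, knowing only its own manager's call. The utility is $1$ with no drill and $0$ with two drills. A drill at the first plant alone yields $1/2$ if the crews share a channel, and a drill at the second plant alone yields $1/2$ if they do not. Otherwise a single drill yields $0$. No manager wants a drill, yet USI can revise the crews' plans forever, as Example 2 shows. □

We prove three main results. Let $k$ be the largest number of distinctions observed by one decision.

1. *Uniform stability is expensive.* For fixed $k$, finding a pure-strategy set that passes the USI test within $\varepsilon$ can require $\varepsilon^{-(k+1)}$ evaluations of pure-strategy sets, up to logarithmic factors (Theorem 1). This holds for every algorithm that works through such evaluations. The exponent is exact for diagrams with no observed deterministic uncertainty (Theorem 2).
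2. *Direct improvement is intractable.* Unless P = NP, no polynomial-time procedure can always either confirm approximate strategic stability or return a better strategy set. This holds for every fixed tolerance below $1$, even when $k=1$ and inference is easy (Theorem 3).
3. *Strategic stability is nevertheless cheap.* In every diagram, a mixed-strategy set that is strategically stable within $\varepsilon$ can be reached with polynomially many single-decision updates, and their number is linear in $1/\varepsilon$ (Theorem 4).

The closest lower bounds we know are those of Anagnostides et al. (2026) for perfect equilibria of potential games. They prove PLS-completeness, hardness of verification, and exponential separations between best-response paths to perfect and to Nash equilibria. Those results concern exact refinements. Theorem 1 is unconditional and applies at tolerances where an ordinary equilibrium is easy to find. Mauá and Cozman (2016) study the hardness of searching over changes to several decisions at once, without regard to strategic irrelevance.

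On the positive side, Orlin et al. (2004) find approximate local optima of linear objectives in polynomial time when the neighborhood can be searched efficiently. Theorem 3 rules out such a search here. Gradient methods with a logarithmic barrier on the *policy* have been analyzed for Markov decision processes (Agarwal et al. 2021) and Markov potential games (Zhang et al. 2022), with bounds that depend on how well the states are explored. Theorem 4 has no exploration assumption and covers all strategically irrelevant sets at once.

Several of our tools are borrowed. Barriers on occupancy probabilities appear in online learning (Lee et al. 2020), and Zhang et al. (2020) exploit concavity in those probabilities. Lemma 2 adapts the performance difference identity of Kakade and Langford (2002). The noise in §4.3 is a form of the trembles of Selten (1975). Alternating between two copies of a solution is a familiar device in local search reductions (Schäffer and Yannakakis 1991), and hidden paths go back to Aldous (1983).

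Section 2 fixes the terminology, and §3 derives two consequences of strategic irrelevance. Section 4 determines the cost of uniform stability, and §5 treats direct improvement. Section 6 presents the barrier method. Section 7 compares the solution concepts on our examples, and §8 concludes.

## 2. Foundations

This section recalls the framework of Detwarasiti and Shachter (2005) and adds a tolerance to their solution concepts.

### 2.1. Terminology

An *influence diagram* is a directed acyclic graph with decisions $D$, uncertainties $U$, and childless value nodes $V$. The nodes of $Y=D\cup U$ are *distinctions*, and each $y\in Y$ has a finite possibility set $X_y$. We write $\mathrm{pa}(y)$ for the parents, $\mathrm{fa}(y)=\mathrm{pa}(y)\cup\{y\}$ for the family, and $\mathrm{de}(y)$ for the proper descendants.

Each uncertainty has a conditional probability table. It may be declared *deterministic*, in which case its table is degenerate. Each $v\in V$ has a function $\psi_v$ of its parents. Throughout, the utility $\sum_v\psi_v$ lies in $[0,1]$ at every scenario in $X_Y$. We also assume that every distinction has a value node among its descendants, since the others can be deleted.

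A *strategy* $\delta_d$ gives a distribution $\delta_d(\cdot\mid x)$ on $X_d$ for each observation $x\in X_{\mathrm{pa}(d)}$. We call this distribution the *row* $(d,x)$. A *strategy set* $\delta=(\delta_d)_{d\in D}$ is *pure* if all rows are degenerate. Otherwise it is *mixed*, and the decisions randomize independently.

A strategy set induces a joint distribution $P_\delta$ and an expected utility $\mathrm{EU}(\delta)$. Both are affine in each row, so a best joint change of any set of decisions can be taken to be pure. We abbreviate $P_\delta(x_{\mathrm{pa}(d)}=x)$ to $P_\delta(x)$. The *size* of a diagram is the length of its rational tables, including a table for each strategy.

### 2.2. Strategic Irrelevance

The Bayes-Ball algorithm (Shachter 1998) takes a set of target nodes and a set of observed nodes. The ball starts at every target as though it came from a child, and moves by the following rules.

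- An unobserved node reached from a child is marked on top. It sends the ball to its parents and, unless it is deterministic, to its children.
- An unobserved node reached from a parent sends the ball to its children.
- An observed node reached from a parent is marked on top and sends the ball to its parents. Reached from a child, it does nothing.

Decisions count as nondeterministic. We use two facts. The first is Theorem 3 of Shachter (1998), and the second follows directly from the rules.

**(B1)** Wherever it is defined, the conditional distribution of the targets given the observed nodes is determined by the tables of the nodes marked on top.

**(B2)** A node marked on top is a target, an observed node, or an ancestor of one of these.

The *run for* $d\in D$ has the parents of $\mathrm{de}(d)\cap V$ as targets and $\mathrm{fa}(d)$ as observed nodes. The set $\mathrm{si}(d)$ consists of the decisions not marked on top in this run, and it contains $d$. A set $F\subseteq D$ is *strategically irrelevant* if it has an ordering $d_1,\dots,d_m$ with $\{d_1,\dots,d_i\}\subseteq\mathrm{si}(d_i)$ for all $i$. Koller and Milch (2003) introduced the corresponding notion for games.

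The reduction algorithm of Detwarasiti and Shachter deletes an arc into $d$ when the run for $d$ does not reach its tail. Our upper bounds apply before or after this reduction. In our hard instances it deletes no arc.

### 2.3. Solution Concepts

Let $\mathrm{EU}_d(\delta)$ be the expected utility after the strategies of $\mathrm{si}(d)-d$ in $\delta$ are replaced by uniform ones.

**Definition 1.** A strategy set $\delta$ is *$\varepsilon$-uniformly stable* if $\mathrm{EU}_d(\sigma)\le\mathrm{EU}_d(\delta)+\varepsilon$ for every $d\in D$ and every $\sigma$ that agrees with $\delta$ outside $d$.

**Definition 2.** A strategy set $\delta$ is *$\varepsilon$-strategically stable* if $\mathrm{EU}(\sigma)\le\mathrm{EU}(\delta)+\varepsilon$ for every $\sigma$ that agrees with $\delta$ outside some strategically irrelevant set.

At $\varepsilon=0$ these are the notions of Detwarasiti and Shachter, whose Corollary 2 shows that the first implies the second. Below we take $0<\varepsilon\le1$.

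USI passes repeatedly through the decisions. Whenever $\delta_d$ does not maximize $\mathrm{EU}_d$, it is replaced by a pure maximizer. The convergence asserted in Proposition 8 of Detwarasiti and Shachter requires some rule for ties.

**Example 2.** In Example 1, let $g,h$ be the managers' decisions, with $1$ meaning a drill. Let the crews be $e$, who observes $g$, and $f$, who observes $h$. A single value node has all four as parents. Then $\mathrm{si}(e)=\{g,e\}$ and $\mathrm{si}(f)=\{h,f\}$. If the managers start at $g=h=0$, they never change, and for pure strategies

$$\mathrm{EU}_e=\tfrac12+\tfrac14\,\mathbf 1[e(1)=f(0)],\qquad \mathrm{EU}_f=\tfrac12+\tfrac14\,\mathbf 1[f(1)\ne e(0)].$$

Each crew always has a constant maximizer. If it selects that one, the constant strategies $(e,f)$ cycle through $(0,1),(1,1),(1,0),(0,0)$. Every one of these updates gains $1/4$ in its own objective. □

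An *evaluation* returns $\mathrm{EU}(\delta)$ or $\mathrm{EU}_d(\delta)$ for a chosen pure-strategy set $\delta$ and decision $d$. From a pure start, each step of USI can be carried out with $|X_{\mathrm{fa}(d)}|$ evaluations.

## 3. Implications of Strategic Irrelevance

This section shows that the gain of a strategically irrelevant set is a sum of gains at single rows. We need this for a slightly wider class of objectives.

An *extended utility* is a function

$$\Gamma=\kappa\sum_{v\in V}\psi_v+\sum_{e\in D}\beta_e(x_{\mathrm{fa}(e)}),$$

where $\kappa$ is a constant and the *bonuses* $\beta_e$ are arbitrary real functions. Let $L(\delta)$ be its expectation under $P_\delta$. Let $\Gamma_d$ be the sum of its terms indexed by nodes in $\{d\}\cup\mathrm{de}(d)$.

For $P_\delta(x)>0$, let $Q_d^\delta(x,a)$ be the conditional expectation of $\Gamma_d$ given observation $x$ and choice $a$ at $d$, computed with $\delta_d$ made uniform. Put

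$$G_d^\delta(x;\sigma)=\sum_{a\in X_d}\bigl(\sigma_d(a\mid x)-\delta_d(a\mid x)\bigr)\,Q_d^\delta(x,a).$$

Neither $P_\delta(x)$ nor the expectation of $\Gamma-\Gamma_d$ depends on $\delta_d$. Hence, if $\sigma$ agrees with $\delta$ outside $d$,

$$L(\sigma)-L(\delta)=\sum_{x:\,P_\delta(x)>0}P_\delta(x)\,G_d^\delta(x;\sigma).\tag{1}$$

The first lemma says that bonuses create no new strategic relevance.

**Lemma 1.** *No decision in $\mathrm{de}(d)$ belongs to $\mathrm{si}(d)$. If $\delta$ and $\sigma$ agree outside $\mathrm{si}(d)$, and $x$ has positive probability under both, then $Q_d^\delta(x,\cdot)=Q_d^\sigma(x,\cdot)$.*

**Proof.** Deferred to the appendix. □

**Lemma 2.** *Let $\sigma$ agree with $\delta$ outside a strategically irrelevant set $F$. Suppose every observation with positive probability under $\sigma$ also has positive probability under $\delta$. Then*

$$L(\sigma)-L(\delta)=\sum_{d\in F}\ \sum_{x:\,P_\sigma(x)>0}P_\sigma(x)\,G_d^\delta(x;\sigma).$$

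**Proof.** Deferred to the appendix. □

## 4. The Cost of Uniform Stability

This section embeds local search in uniform stability. A local search objective with $B^{k+1}$ values is represented by a utility whose number of values is only linear in $B$.

### 4.1. Local Search in an Influence Diagram

A *local search instance* (Johnson et al. 1988) consists of a successor map $S:\{0,1\}^n\to\{0,1\}^n$ and a nonnegative integer objective $p$ on $\{0,1\}^n$. A *solution* is a string $z$ with $p(S(z))\le p(z)$. Fix integers $k\ge0$ and $B\ge2$ with $p<B^{k+1}$.

*The graph.* There are no uncertainties, and all decisions are binary.

- There are $k$ *gates* $g_1,\dots,g_k$, each open or closed. Gate $g_i$ observes $g_1,\dots,g_{i-1}$.
- Each *level* $i=0,\dots,k$ has $2n+1$ *clerks*, each of which observes $g_1,\dots,g_i$.
- One value node has all decisions as parents.

The clerks of level $i$ form two $n$-bit registers and a pointer. The register selected by the pointer holds the *committed* string $s_i$, and the other holds the *spare* string $t_i$.

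In the run for any $d$, every decision is a target. Thus every observation is reached, and every decision outside $\mathrm{fa}(d)$ is marked on top. The members of $\mathrm{fa}(d)$ have only observed parents, so none is reached from a parent. Therefore

$$\mathrm{si}(d)=\mathrm{fa}(d)\quad\text{for all }d.\tag{2}$$

*The utility.* Let $p_i(z)=\lfloor p(z)/B^{k-i}\rfloor$, the number formed by the leading $i+1$ digits of $p(z)$ in base $B$. Let $z_i$ be the first of $s_0,\dots,s_i$ with the largest value of $p$. Define

$$h_0=p_0(z_0),\qquad h_i=\min\{B,\ p_i(z_i)-B\,p_{i-1}(z_{i-1})\}\quad(1\le i\le k).$$

Since $p(z_i)\ge p(z_{i-1})$, we have $0\le h_i\le B$. Level $i$ *carries* if $h_i=B$. Level $0$ never carries, and for $i<k$,

$$\text{level }i+1\text{ carries}\iff p_i(z_{i+1})>p_i(z_i).\tag{3}$$

Level $i$ is *ready* if $p_i(t_i)>p_i(z_i)$. Write $\mathrm{agr}(\cdot,\cdot)$ for the number of positions in which two strings agree, and put

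$$r_i=\begin{cases}
n+2&\text{if level }i\text{ does not carry and is ready},\\
\mathrm{agr}(t_k,S(z_k))&\text{if }i=k\text{ and level }k\text{ neither carries nor is ready},\\
1+\mathrm{agr}(t_{i-1},z_i)&\text{if level }i\text{ carries and level }i-1\text{ does not},\\
0&\text{otherwise}.
\end{cases}$$

Finally, put

$$b_i=(n+3)\sum_{j=0}^{i}(h_j-B),\qquad f_i=b_i+r_i,\qquad H=(n+3)(k+1)B.$$

Each $f_i$ is an integer in $[-H,-1]$ and depends only on the clerks of levels $0,\dots,i$. The utility of a scenario is $1+f_\ell/H$, where $\ell$ is the largest number such that $g_1,\dots,g_\ell$ are all open.

Informally, level $i$ is responsible for one digit of the objective. When level $i+1$ overflows, the gate between them opens and level $i$ copies the better string into its spare register. The gate then closes and level $i$ commits. Committing can lower $f_{i+1}$, but with the gate closed this costs level $i$ nothing.

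**Lemma 3.** *Let $\varepsilon<2^{-k}/H$, and let $\delta$ be pure and $\varepsilon$-uniformly stable. Let $\omega$ assign to each decision its choice under $\delta$ when all the gates it observes are open. Then the string $z_k$ computed from $\omega$ is a solution of $(S,p)$.*

**Proof.** All quantities below are computed from $\omega$. Let $\ell(i)$ be the largest $\ell\ge i$ such that $g_{i+1},\dots,g_\ell$ are open in $\omega$, and put $W_i=f_{\ell(i)}$.

Let $d$ be a clerk of level $i$ or the gate $g_{i+1}$. By (2), the decisions made uniform in $\mathrm{EU}_d$ are exactly $g_1,\dots,g_i$. They are all open with probability $2^{-i}$. On that event the scenario has $\ell=\ell(i)$, and the clerks of levels up to $\ell(i)$ act as in $\omega$, so the utility is $1+W_i/H$. Off that event, the all-open row of $d$ is not used.

Flipping the bit of $d$ in $\omega$ therefore changes $\mathrm{EU}_d$ by $2^{-i}/H$ times the change in the integer $W_i$. By the choice of $\varepsilon$,

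$$\text{flipping }g_{i+1}\text{ or a clerk of level }i\text{ cannot increase }W_i.\tag{4}$$

Flipping $g_{i+1}$ switches $W_i$ between $f_i$ and $W_{i+1}$. Since $W_k=f_k$, downward induction gives

$$W_i=\max_{j\ge i}f_j.\tag{5}$$

We need one more observation. Suppose level $i$ does not carry and is ready. Flipping its pointer commits $t_i$. This raises $h_i$ by at least $1$ and leaves $h_0,\dots,h_{i-1}$ unchanged. Thus $b_i$ rises by at least $n+3$, while $r_i$ falls by at most $n+2$, and $f_i$ increases.

Suppose now that level $k$ carries. Let $i<k$ be the last level that does not carry. Then $b_i=\dots=b_k$. Calling this value $b$, we have

$$b+1\le f_{i+1}\le b+n+1,\qquad f_j=b\quad(j>i+1).$$

There are two cases.

(a) Level $i$ is ready. Then $f_i=b+n+2$, so $\ell(i)=i$ by (5). Flipping the pointer of level $i$ increases $W_i$, contrary to (4).

(b) Level $i$ is not ready. Then $f_i=b$, so $\ell(i)=i+1$ by (5). By (3), $p_i(z_{i+1})>p_i(z_i)\ge p_i(t_i)$, so $t_i\ne z_{i+1}$. Flip a bit of $t_i$ in which they differ. No $z_j$ or $h_j$ changes, and $W_i=f_{i+1}$ rises by $1$, contrary to (4).

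Hence level $k$ does not carry. Because $W_k=f_k$, the observation above and (4) show that it is not ready. If $t_k\ne S(z_k)$, flipping a differing bit of $t_k$ leaves $b_k$ unchanged and either raises $r_k$ by $1$ or raises it to $n+2$, contrary to (4). So $t_k=S(z_k)$. Since level $k$ is not ready and $p_k=p$, we conclude that $p(S(z_k))\le p(z_k)$. □

### 4.2. Lower Bound

A *probe* of a local search instance at $z$ returns $p(z)$ and $S(z)$. The following bound is standard.

**Lemma 4.** *Let $M\ge4$ and $2^n\ge4M^2$. There is a distribution on instances with $p<M$ on which any algorithm making at most $M-3$ probes finds a solution with probability at most $1/3$.*

**Proof.** Deferred to the appendix. □

**Theorem 1.** *For each $k\ge0$ there is $c_k>0$ such that the following holds for all sufficiently small $\varepsilon$. There is a graph with $O_k(\log(1/\varepsilon))$ binary decisions, at most $k$ parents per decision, no uncertainties, and one value node. Consider any algorithm, possibly randomized, that knows this graph and accesses the utility only through evaluations. If for every utility it finds a pure $\varepsilon$-uniformly stable strategy set with probability at least $1/2$, then its worst-case number of evaluations is at least*

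$$c_k\left(\frac1{\varepsilon\log(1/\varepsilon)}\right)^{k+1}.$$

**Proof.** Use the graph of §4.1 with

$$n=\lceil2(k+1)\log_2(1/\varepsilon)\rceil+2,\qquad B=\left\lfloor\frac1{2^{k+1}(k+1)(n+3)\,\varepsilon}\right\rfloor,\qquad M=B^{k+1}.$$

For small $\varepsilon$ we have $4\le B\le1/\varepsilon$, so $2^n\ge4M^2$. Also $\varepsilon\le2^{-k-1}/H$, so Lemma 3 applies.

The utility of a scenario is determined by probes at its $2(k+1)$ register contents. By (2), an evaluation averages at most $2^k$ scenarios. It can therefore be simulated with $2^{k+1}(k+1)$ probes. Another $k+1$ probes extract $z_k$ from the output.

If the algorithm always makes at most $T$ evaluations, Lemmas 3 and 4 give

$$(T+1)\,2^{k+1}(k+1)>M-3.$$

The result follows because $B=\Theta_k\bigl(1/(\varepsilon\log(1/\varepsilon))\bigr)$. □

The theorem covers USI from a pure start, whatever rule it uses to choose orderings and break ties from the results of earlier steps. It also covers methods that read the utility table directly, since each entry is the expected utility of a set of constant strategies.

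The same construction applies to diagrams that are given in full.

**Corollary 1.** *Suppose a pure $\varepsilon$-uniformly stable strategy set can always be found in time polynomial in the size of the diagram and in $1/\varepsilon$, with evaluations provided free. Then every local search instance with $p<2^m$, given by Boolean circuits of size $s$, can be solved in time $2^{O(\sqrt m)}\mathrm{poly}(s)$.*

**Proof.** Take $k+1=\lceil\sqrt m\,\rceil$, $B=2^{k+1}$, and $\varepsilon=2^{-k-1}/H$. Compute $H+f_\ell$ in binary by a circuit of size $\mathrm{poly}(s,m)$ and fan-in two. Represent this circuit by deterministic uncertainties, with every decision feeding into it. Give the value node the $\lceil\log_2H\rceil$ output bits as parents. Its utility is their value divided by $H$, truncated at $1$.

The ball climbs through the circuit to every decision, so (2) and Lemma 3 still hold. The size of the diagram, the number $1/\varepsilon$, and the time needed to answer an evaluation are all at most $2^{O(\sqrt m)}\mathrm{poly}(s)$. □

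By Lemma 4, no such acceleration of local search is possible through probes alone.

### 4.3. A Matching Solution Method

The exponent $k+1$ is attained if only one row is changed at a time. Let $R=\max_d|X_{\mathrm{pa}(d)}|$. Let $q$ be the number of distinctions observed by some decision, or $1$ if there are none.

**Algorithm 1.** *Rowwise Uniform Strategy Improvement.*

Input: An influence diagram and a tolerance $\varepsilon$.

Output: A pure $\varepsilon$-uniformly stable strategy set.

Initialization

1. Choose any pure-strategy set $\delta$.

Iteration

1. Look for a row $(d,x)$ and a new pure choice in that row that raises $\mathrm{EU}_d$ by more than $\varepsilon/R$.
2. If there is one, make that change alone and repeat. Otherwise return $\delta$.

**Theorem 2.** *Suppose each decision has at most $k$ parents and no decision observes a deterministic uncertainty. In any order of updates, Algorithm 1 returns a pure $\varepsilon$-uniformly stable strategy set after at most $2R^2(4qR)^k\,\varepsilon^{-(k+1)}$ updates.*

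**Proof.** By (1), gains in $\mathrm{EU}_d$ add over the rows of $d$. The output is therefore $\varepsilon$-uniformly stable.

To count updates, form the *$\eta$-noisy diagram*. For each observed distinction, replace every row of its table or strategy by $1-\eta$ times that row plus $\eta$ times the uniform distribution. Write $P^\eta_\delta$ and $\mathrm{EU}^\eta(\delta)$ for the resulting distribution and expected utility. No deterministic uncertainty is altered, so §3 applies with the same sets $\mathrm{si}(d)$. For every $\delta$, $d$, and $x$,

$$|\mathrm{EU}^\eta(\delta)-\mathrm{EU}(\delta)|\le q\eta,\qquad P^\eta_\delta(x)\ge\eta^k/R.\tag{6}$$

The first bound holds because noise occurs somewhere with probability at most $q\eta$. The second holds because each parent $y$ of $d$ takes any given value with probability at least $\eta/|X_y|$, whatever has happened before.

Put $\tau=\varepsilon/R$ and $\eta=\tau/(4q)$. Consider an update from $\delta$ to $\sigma$ in row $(d,x)$. Let $\hat\delta$ and $\hat\sigma$ be these strategy sets with $\mathrm{si}(d)-d$ made uniform. By (1) and Lemma 1 in the noisy diagram, one number $G$ satisfies both

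$$\mathrm{EU}^\eta(\hat\sigma)-\mathrm{EU}^\eta(\hat\delta)=P^\eta_{\hat\delta}(x)\,G,\qquad \mathrm{EU}^\eta(\sigma)-\mathrm{EU}^\eta(\delta)=P^\eta_\delta(x)\,G.$$

By (6), the first difference exceeds $\tau-2q\eta=\tau/2$, so $G>\tau/2$. The second difference then exceeds $\tau\eta^k/(2R)$. Since $\mathrm{EU}^\eta$ lies in $[0,1]$, there are at most $2R/(\tau\eta^k)$ updates. □

For the graph of Theorem 1, both $q$ and $R$ are bounded in terms of $k$. Each search for an update takes $O_k(\log(1/\varepsilon))$ evaluations, so the two theorems agree up to logarithmic factors.

## 5. The Cost of Direct Improvement

One might bypass uniform stability by repeatedly letting some strategically irrelevant set gain $\varepsilon$. This would take at most $1/\varepsilon$ rounds. We show that even one round is intractable, and that it remains so if any improvement of any kind is accepted.

**Lemma 5.** *Given a family of nonempty subsets of a set $E$, with each element in at most seven subsets, it is NP-hard to distinguish these cases: (i) some subfamily partitions $E$; (ii) every subfamily covers at most $0.99|E|$ elements exactly once.*

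**Proof.** Deferred to the appendix. □

**Theorem 3.** *Fix a rational $\gamma\in(0,1)$. Given a diagram and a pure-strategy set $\delta$, it is NP-hard to distinguish these cases:*

*(i) some strategically irrelevant set can raise $\mathrm{EU}(\delta)$ by at least $1-\gamma$;*

*(ii) $\delta$ is optimal among all strategy sets.*

*This holds even if all distinctions are binary, each decision has at most one parent, and the number of ancestors of each value node is bounded in terms of $\gamma$.*

**Proof.** Take a family as in Lemma 5 and a constant $\nu$ with $0.99^\nu\le\gamma/2$. Start with a binary decision $g$ without parents, also denoted by $u_\varnothing$. For each word $w$ over $E$ of length less than $\nu$, add the following nodes.

- For each set $T$ in the family, add a binary decision $d_{w,T}$ that observes $u_w$.
- For each $e\in E$, add a binary uncertainty $u_{we}$ whose parents are $u_w$ and the decisions $d_{w,T}$ with $e\in T$. It equals $1$ exactly when $u_w=1$ and exactly one of those decisions is $1$. We do not declare it deterministic.

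One value node pays $(\gamma/2)(1-g)$. For each word $w$ of length $\nu$, a value node pays $(1-\gamma/2)|E|^{-\nu}u_w$. The diagram has polynomial size, and each value node has at most $8\nu+1$ ancestors. Let $\delta$ always choose $0$, so that $\mathrm{EU}(\delta)=\gamma/2$.

Suppose case (ii) of Lemma 5 holds. A pure-strategy set with $g=0$ earns $\gamma/2$. Under one with $g=1$, at most $(0.99|E|)^j$ words $w$ of length $j$ have $u_w=1$, by induction on $j$. It therefore earns at most $\gamma/2$. Hence $\delta$ is optimal.

Suppose instead that a subfamily $\mathcal T$ partitions $E$. Let $F$ consist of $g$ and all $d_{w,T}$ with $T\in\mathcal T$. If the members of $F$ choose $1$, every $u_w$ equals $1$ and the gain is $1-\gamma$.

It remains to check that $F$ is strategically irrelevant. Put $g$ first, and order the other members by the length of $w$. Consider the run for $d_{w,T}$. The distinctions indexed by $w$ and its extensions are joined to the rest of the graph only through $u_w$. This node is observed and stops the ball coming from its children. So neither $g$ nor any decision indexed by a different word of length at most $|w|$ is marked on top.

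If $T'\in\mathcal T$ differs from $T$, the two sets are disjoint. Then $d_{w,T'}$ is neither a target, an observed node, nor an ancestor of one, so it is not marked on top by (B2). Thus all earlier members of $F$ lie in $\mathrm{si}(d_{w,T})$. □

In these diagrams, expected utilities and family marginals can be computed in polynomial time, so the hardness does not come from inference.

## 6. Barrier-Based Solution Method

This section reaches approximate strategic stability without passing through uniform stability and without searching for improving sets. We add to the objective a barrier that rewards the team for reaching every possible observation. The barrier then bounds how far any strategically irrelevant set can shift the probabilities of those observations.

### 6.1. Barrier Strategy Improvement

Let $\bar\delta$ be the uniform strategy set. A *cell* is a triple $c=(d,x,a)$ with $a\in X_d$ and $P_{\bar\delta}(x)>0$. Let $N$ be the number of cells, and put

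$$\mu_c(\delta)=P_\delta(x)\,\delta_d(a\mid x),\qquad \Lambda=\max_c\ \ln\frac1{\mu_c(\bar\delta)}.$$

Both $N$ and $\Lambda$ are polynomial in the size of the diagram. Indeed, $\mu_c(\bar\delta)$ is at least the probability of one scenario, which is a product of $|Y|$ positive table entries.

An observation that is impossible under $\bar\delta$ is impossible under every strategy set. If all entries of $\delta$ are positive, then $\mu_c(\delta)>0$ for every cell. For such a $\delta$, define

$$L_\delta(\sigma)=\frac N\varepsilon\,\mathrm{EU}(\sigma)+\sum_c\frac{\mu_c(\sigma)}{\mu_c(\delta)}.$$

This is the expectation of an extended utility that pays the bonus $1/\mu_c(\delta)$ when cell $c$ occurs.

For $c=(d,x,a)$, let $\delta^c$ be $\delta$ with row $(d,x)$ replaced by the sure choice of $a$. The *score* of $c$ is

$$\mathrm{sc}_c(\delta)=\delta_d(a\mid x)\,\bigl[L_\delta(\delta^c)-L_\delta(\delta)\bigr].$$

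**Algorithm 2.** *Barrier Strategy Improvement.*

Input: An influence diagram and a rational tolerance $\varepsilon$.

Output: An $\varepsilon$-strategically stable strategy set, in general mixed.

Initialization

1. Give every cell the weight $1$.

Iteration

1. Let $\delta_d(a\mid x)$ be proportional to the weight of $(d,x,a)$, and uniform at impossible observations.
2. If some cell has a score greater than $1$, multiply the weight of one such cell by $1+1/(2N)$ and repeat. Otherwise return $\delta$.

**Theorem 4.** *In every influence diagram with utility in $[0,1]$, Algorithm 2 returns an $\varepsilon$-strategically stable strategy set after at most $6N^2(1/\varepsilon+\Lambda)$ updates.*

**Proof.** We first show that the output $\delta$ is stable. Apply §3 to the extended utility of $L_\delta$. For $c=(d,x,a)$, put $A_c=G_d^\delta(x;\delta^c)$. By (1), $\mathrm{sc}_c(\delta)=\mu_c(\delta)A_c$. The stopping rule therefore gives $A_c\le1/\mu_c(\delta)$ for every cell.

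Let $\sigma$ agree with $\delta$ outside a strategically irrelevant set $F$. We have $G_d^\delta(x;\sigma)=\sum_a\sigma_d(a\mid x)A_{(d,x,a)}$, so Lemma 2 gives

$$L_\delta(\sigma)-L_\delta(\delta)=\sum_{c=(d,x,a):\,d\in F}\mu_c(\sigma)A_c\le\sum_c\frac{\mu_c(\sigma)}{\mu_c(\delta)}.$$

By definition, the left side equals

$$\frac N\varepsilon\bigl(\mathrm{EU}(\sigma)-\mathrm{EU}(\delta)\bigr)+\sum_c\frac{\mu_c(\sigma)}{\mu_c(\delta)}-N.$$

The sums of ratios cancel, leaving $\mathrm{EU}(\sigma)-\mathrm{EU}(\delta)\le\varepsilon$.

We count the updates with the potential

$$\Phi(\delta)=\frac N\varepsilon\,\mathrm{EU}(\delta)+\sum_c\ln\mu_c(\delta).$$

It starts at no less than $-N\Lambda$ and never exceeds $N/\varepsilon$.

Suppose cell $c=(d,x,a)$ is updated, taking $\delta$ to $\delta^+$. Put $\pi=\delta_d(a\mid x)$ and $\rho=1/(2N+\pi)$. Normalizing the new weights gives

$$\delta^+=\delta+\rho\pi\,(\delta^c-\delta).$$

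Since $L_\delta$ is affine in the updated row,

$$L_\delta(\delta^+)-L_\delta(\delta)=\rho\,\mathrm{sc}_c(\delta)>\rho.$$

Each entry of the row is multiplied by $1-\rho\pi$ or by $1+\rho(1-\pi)$. The probability of a scenario contains at most one of these entries as a factor. Hence $\xi_{c'}=\mu_{c'}(\delta^+)/\mu_{c'}(\delta)-1$ satisfies $|\xi_{c'}|\le\rho\le1/2$ for every cell $c'$. Using $\ln(1+\xi)\ge\xi-\xi^2$ on this range,

$$\Phi(\delta^+)-\Phi(\delta)\ \ge\ L_\delta(\delta^+)-L_\delta(\delta)-N\rho^2\ >\ \frac\rho2\ \ge\ \frac1{6N}.$$

Dividing the range of $\Phi$ by $1/(6N)$ gives the bound. □

All scores can be found from the expected utilities and the marginals on the families $\mathrm{fa}(d)$ under $N+1$ strategy sets. Every weight is a power of $1+1/(2N)$ with a polynomially bounded exponent, so exact arithmetic suffices. Algorithm 2 therefore runs in time polynomial in the input size and $1/\varepsilon$ whenever these inferences take polynomial time. This includes the diagrams of Theorem 3, where approximate strategic stability is NP-hard to recognize.

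Each bonus is a function of an existing family, so a junction tree for the original diagram needs no larger cliques. The algorithm never has to compute the sets $\mathrm{si}(d)$.

### 6.2. Pure Strategies

When $k$ is bounded, the noisy diagram also gives pure strategies with polynomially many updates.

**Proposition 1.** *Under the assumptions of Theorem 2, a pure $\varepsilon$-strategically stable strategy set can be reached with at most $2R|D|(4q)^k\varepsilon^{-(k+1)}$ changes of single rows, each chosen by comparing expected utilities in a noisy diagram.*

**Proof.** Put $\eta=\varepsilon/(4q)$ and $\tau=\varepsilon\eta^k/(2R|D|)$. Starting from a pure-strategy set, make pure changes of single rows as long as one raises $\mathrm{EU}^\eta$ by more than $\tau$. There are at most $1/\tau$ such changes.

Let $\delta$ be the result, and let a pure $\sigma$ agree with it outside a strategically irrelevant set. By (1) and (6), each conditional gain $G$ in the noisy diagram is at most $\tau R/\eta^k=\varepsilon/(2|D|)$. Lemma 2 gives $\mathrm{EU}^\eta(\sigma)-\mathrm{EU}^\eta(\delta)\le\varepsilon/2$. By (6), removing the noise adds at most $2q\eta=\varepsilon/2$. □

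## 7. Solution Examples

Start Algorithm 1 in Example 2 from $g=h=0$ and the constant strategies $(e,f)=(0,1)$, with $\varepsilon<1/2$. It changes $e(1)$ to $1$ and leaves the tied row $e(0)$ alone. The second crew then has no reason to react, and the algorithm stops after one update.

The diagrams in the proof of Theorem 1 separate the two solution concepts even within pure strategies. By (2), a strategically irrelevant set there contains at most one clerk. A pure-strategy set produces a single scenario, so any pure deviation can be replaced by one that uses constant strategies.

It therefore suffices to try constant choices for every subset of the gates together with at most one clerk. This takes at most $3^k(2|D|+1)$ evaluations. Each improvement gains at least $1/H>\varepsilon$, so fewer than $1/\varepsilon$ improvements lead to exact strategic stability. Table 1 compares the costs.

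**Table 1. Evaluations Needed on the Diagrams of Theorem 1, for Fixed $k$ and up to Logarithmic Factors**

| Pure-strategy set sought | Evaluations |
|---|---|
| No single decision can gain | at most $\varepsilon^{-1}$ |
| Exactly strategically stable | at most $\varepsilon^{-1}$ |
| $\varepsilon$-uniformly stable | $\varepsilon^{-(k+1)}$, necessary and sufficient |

## 8. Conclusions

Uniform stability certifies strategic stability through tests at single decisions, but passing those tests can cost far more than the property they certify. In the worst case, each additional observed distinction multiplies the number of evaluations by about $1/\varepsilon$. For pure-strategy sets, no choice of solution ordering removes this cost. Replacing the uniform strategies by a barrier does remove it, provided the team may randomize.

Two questions remain open. Theorem 1 concerns pure-strategy sets, and we have not proved the same bound for mixed ones. Conversely, when $k$ is unbounded, we do not know whether a *pure* $\varepsilon$-strategically stable strategy set can always be found in polynomial time, given efficient inference.

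## Appendix

**Proof of Lemma 1.** Let $e\in\mathrm{de}(d)$ be a decision, and take a directed path from $e$ to a value node. Its last distinction is a target in the run for $d$. All its nodes are proper descendants of $d$ and hence unobserved. The ball therefore climbs the path to $e$, marks $e$ on top, and passes to all parents of $e$. In particular, $e\notin\mathrm{si}(d)$.

This also shows that every node of $\mathrm{fa}(e)$ is reached from a child. Adding these families to the targets, for all such $e$, thus changes no mark. Now $\Gamma_d$ is a function of the enlarged target set and $\mathrm{fa}(d)$. The strategy sets $\delta$ and $\sigma$, with $d$ made uniform in both, agree at every decision marked on top. The second claim follows from (B1). □

**Proof of Lemma 2.** Order $F$ as $d_1,\dots,d_m$, as in §2.2. Let $\sigma^i$ follow $\sigma$ at $d_1,\dots,d_i$ and $\delta$ elsewhere. By (1),

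$$L(\sigma^i)-L(\sigma^{i-1})=\sum_{x:\,P_{\sigma^{i-1}}(x)>0}P_{\sigma^{i-1}}(x)\,G_{d_i}^{\sigma^{i-1}}(x;\sigma),$$

where $x$ ranges over the observations of $d_i$.

For $j>i$ we have $d_i\in\mathrm{si}(d_j)$, so $d_j$ is not an ancestor of $d_i$ by Lemma 1. Hence $\sigma^{i-1}$ and $\sigma$ agree at all decisions that are proper ancestors of $d_i$, and $P_{\sigma^{i-1}}(x)=P_\sigma(x)$.

Also, $\sigma^{i-1}$ agrees with $\delta$ at $d_i$ and outside $\mathrm{si}(d_i)$. If $P_\sigma(x)>0$, then $P_\delta(x)>0$ by assumption, and Lemma 1 gives $G_{d_i}^{\sigma^{i-1}}(x;\sigma)=G_{d_i}^\delta(x;\sigma)$. Summing over $i$ completes the proof. □

**Proof of Lemma 4.** Let $y_1=0^n$, and let $y_2,\dots,y_{M-1}$ be uniformly random distinct nonzero strings. Put $p(y_j)=j$ and $S(y_j)=y_{\min(j+1,M-1)}$. At every other string put $p=0$ and $S=y_1$. The only solution is $y_{M-1}$.

Fix the algorithm's random choices, and treat its output as one further probe. Say that $y_1$ is disclosed at the start and that a probe at $y_j$ discloses $y_{j+1}$. Call a probe *lucky* if it hits a path string that has not been disclosed. Without a lucky probe, $M-3$ probes disclose nothing beyond $y_{M-2}$. Success therefore requires a lucky probe.

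Given any history without a lucky probe, the undisclosed path strings are uniformly distributed among the strings that have been neither probed nor disclosed. There are at least $2^n-2M$ such strings, so the next probe is lucky with probability at most $M/(2^n-2M)$. The probability of success is thus at most $M^2/(4M^2-2M)\le1/3$. □

**Proof of Lemma 5.** Consider formulas in conjunctive normal form with three distinct variables per clause. By Håstad (2001), it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least one-tenth of the clauses.

For each clause $C$, create ten elements: $C$ itself, and $(C,y,j)$ for each variable $y$ of $C$ and each $j\in\{0,1,*\}$. Create two kinds of sets.

- For each variable $y$ of the formula and each $b\in\{0,1\}$, the set $T_{y,b}$ contains $(C,y,b)$ and $(C,y,*)$ for every clause $C$ in which $y$ occurs.
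- For each clause $C$ and each of the seven assignments $\alpha$ to its variables that satisfy it, the set $T_{C,\alpha}$ contains $C$ and the three elements $(C,y,1-\alpha(y))$.

Each element lies in at most seven sets. The sets that agree with a satisfying assignment of the formula form a partition.

Conversely, take any subfamily. Assign $y=b$ if the subfamily contains $T_{y,b}$ but not $T_{y,1-b}$, and assign the remaining variables arbitrarily. Suppose all ten elements of a clause $C$ are covered exactly once. Then exactly one $T_{C,\alpha}$ is chosen, and exactly one $T_{y,b}$ is chosen for each variable $y$ of $C$. The element $(C,y,\alpha(y))$ must be covered by the latter set, so $b=\alpha(y)$ and $C$ is satisfied.

Each violated clause thus has an element that is not covered exactly once. If one-tenth of the clauses are violated, these elements make up at least one-hundredth of $E$. □

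## References

Agarwal, A., S. M. Kakade, J. D. Lee, G. Mahajan. 2021. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. *J. Machine Learning Res.* **22**(98) 1–76.

Aldous, D. 1983. Minimization algorithms and random walk on the *d*-cube. *Ann. Probab.* **11** 403–413.

Anagnostides, I., M.-F. Balcan, K. Fragkia, T. Sandholm, E. Tewolde, B. H. Zhang. 2026. The complexity of equilibrium refinements in potential games. Preprint, arXiv:2511.03968.

Detwarasiti, A., R. D. Shachter. 2005. Influence diagrams for team decision analysis. *Decision Anal.* **2**(4) 207–228.

Håstad, J. 2001. Some optimal inapproximability results. *J. ACM* **48** 798–859.

Howard, R. A., J. E. Matheson. 1984/2005. Influence diagrams. Reprinted, *Decision Anal.* **2**(3) 127–143.

Johnson, D. S., C. H. Papadimitriou, M. Yannakakis. 1988. How easy is local search? *J. Comput. System Sci.* **37** 79–100.

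Kakade, S., J. Langford. 2002. Approximately optimal approximate reinforcement learning. *Proc. 19th Internat. Conf. Machine Learning*, 267–274.

Koller, D., B. Milch. 2003. Multi-agent influence diagrams for representing and solving games. *Games Econom. Behavior* **45** 181–221.

Lauritzen, S. L., D. Nilsson. 2001. Representing and solving decision problems with limited information. *Management Sci.* **47** 1235–1251.

Lee, C.-W., H. Luo, C.-Y. Wei, M. Zhang. 2020. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *Adv. Neural Inform. Processing Systems* **33**.

Mauá, D. D., F. G. Cozman. 2016. Fast local search methods for solving limited memory influence diagrams. *Internat. J. Approximate Reasoning* **68** 230–245.

Orlin, J. B., A. P. Punnen, A. S. Schulz. 2004. Approximate local search in combinatorial optimization. *SIAM J. Comput.* **33** 1201–1214.

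Schäffer, A. A., M. Yannakakis. 1991. Simple local search problems that are hard to solve. *SIAM J. Comput.* **20** 56–87.

Selten, R. 1975. Reexamination of the perfectness concept for equilibrium points in extensive games. *Internat. J. Game Theory* **4** 25–55.

Shachter, R. D. 1998. Bayes-Ball: The rational pastime. *Proc. 14th Conf. Uncertainty in Artificial Intelligence*, 480–487.

Tsitsiklis, J. N., M. Athans. 1985. On the complexity of decentralized decision making and detection problems. *IEEE Trans. Automatic Control* **30** 440–446.

Zhang, J., A. Koppel, A. S. Bedi, C. Szepesvári, M. Wang. 2020. Variational policy gradient method for reinforcement learning with general utilities. *Adv. Neural Inform. Processing Systems* **33**.

Zhang, R., J. Mei, B. Dai, D. Schuurmans, N. Li. 2022. On the global convergence rates of decentralized softmax gradient play in Markov potential games. *Adv. Neural Inform. Processing Systems* **35**.
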